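# Existence and projection structure of finite horizon $H_2$ optimal reduced models of continuous-time linear time-varying systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Krishnaswamy and Majhi showed that a stationary point of the finite horizon $H_2$ error of a linear time-varying (LTV) system $(A,B,C)$ is a Petrov–Galerkin projection if the reduced Gramians are invertible on the whole horizon. This hypothesis always fails at the end points, and the existence of an optimal model was not addressed. We prove that an optimal model of order at most $r$ always exists in the $H_2$ closure of the models with continuous coefficients. For smooth systems satisfying a rank condition, including all minimal analytic systems, every local minimizer in this closure has order exactly $r$, has invertible Gramians and is a projection outside a closed countable set of instants. If $B,C$ are $C^1$ and $\operatorname{rank}C(t)B(t)\ge r$ throughout, every local minimizer has continuous coefficients and is a projection on the entire closed horizon. A polynomial example shows that this can fail when the latter condition is violated at a single instant. We also give a monotone projection scheme whose iterates are relatively compact and accumulate only at stationary models.

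## 1 Introduction

Linear time-varying (LTV) models arise when a plant has changing parameters or is linearized along a trajectory. They are often large and needed only over a bounded time interval. It is then natural to seek the model of a given order whose impulse response is closest to the original one in the mean square sense. This is the finite horizon $H_2$ optimal model order reduction (MOR) problem.

For linear time-invariant (LTI) systems on an infinite horizon, an optimal model exists and has the full permitted order [1], and it is an oblique projection of the original system [8]. Optimality conditions for LTI models on a finite horizon are given in [6,13].

For LTV systems, balanced truncation is analyzed in [11], and gradients and a fixed-point iteration for the discrete-time $H_2$ problem are obtained in [9]. Related projection equations for finite horizon fixed-order control appear in [14]. The closest work is that of Das, Krishnaswamy and Majhi [3]; see also the thesis [2]. Its main theorem states that a stationary continuous-time model is a Petrov–Galerkin projection if its Gramians $P_r,Q_r$ are invertible at every instant of $[t_0,t_f]$.

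Since $P_r(t_0)=Q_r(t_f)=0$, no model satisfies that hypothesis. The argument of [3] remains valid on intervals where both Gramians are invertible, but it does not show that an optimal model exists or that it has such intervals. We know of no earlier answer to these questions.

This paper makes the following contributions.

1. For every system with continuous coefficients, the optimal error is attained in the closure of the order-$r$ models (Proposition 3). Every stationary model is a projection on each interval where its order is constant (Theorem 5).
2. For smooth systems satisfying a rank condition, including all minimal analytic systems, invertibility is a consequence of optimality. Every local minimizer has order $r$ and invertible Gramians outside a closed countable set, which is finite if $r=1$ (Theorem 8).
3. If $B,C$ are $C^1$ and $\operatorname{rank}CB\ge r$ throughout, the optimum is attained in the model class of [3] and is a projection on the closed horizon (Theorem 9). The rank condition cannot be dropped (Example 2).
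4. An alternating projection scheme never increases the error. Its iterates are relatively compact, and all their accumulation points are stationary (Theorem 11).

Several tools are borrowed. Measuring the order by Hankel ranks is standard in realization theory [4]. The existence proof uses the weak closedness argument known for tensor formats [5]. The scheme is of alternating least squares type [7]. Lemma 7 and Theorem 8 use inner variations, in the manner of Pohozaev's identity [10].

Section 2 recalls the problem and the results of [3]. Section 3 contains the new results, Section 4 gives two examples, and Section 5 concludes.

*Notations:* For a matrix $M$, $|M|$ is the Frobenius norm, $\|M\|_2$ the spectral norm and $M^+$ the pseudoinverse. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L_2$ inner product and norm. Functions are extended by zero, and $1_{<s}$, $1_{>s}$ denote multiplication by indicator functions. The orthogonal projection onto $U$ is $\pi_U$. A matrix function *lies in* a space of row-valued (column-valued) functions if all its rows (columns) do, and projections act on each row (column). A *kernel* is an element $f$ of $L_2(\Delta;\mathbb R^{p\times m})$, where $\Delta=\{(t,\tau):t_0<\tau<t<t_f\}$. Its *sections* are $f(t,\cdot)$ and $f(\cdot,\tau)$. Statements about sections hold almost everywhere.

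## 2 Preliminaries

This section states the problem and the known optimality conditions.

### 2.1 Finite horizon $H_2$ optimal MOR

Consider the system
$$\dot x=A(t)x+B(t)u,\qquad y=C(t)x,$$
with $n$ states, $m$ inputs, $p$ outputs and continuous coefficients on $[t_0,t_f]$. Let $\phi$ be its state transition matrix, and put $K(t,\tau)=C(t)\phi(t,\tau)B(\tau)$ on $[t_0,t_f]^2$. The impulse response $h$ is the restriction of $K$ to $\Delta$. The system is *minimal* if it is reachable and observable over $[t_0,t_f]$.

Fix $1\le r\le n$. Let $\mathcal M_r$ be the set of impulse responses of models $(A_r,B_r,C_r)$ with $r$ states and continuous coefficients on $[t_0,t_f]$. For a kernel $g$, write
$$e=h-g,\qquad J(g)=\|e\|^2,\qquad J^*=\inf_{\mathcal M_r}J .$$
With $\phi_r$ the reduced transition matrix, define
$$
\begin{aligned}
P_r(t)&=\int_{t_0}^t\phi_r(t,\tau)B_rB_r^T\phi_r(t,\tau)^Td\tau, &
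X(t)&=\int_{t_0}^t\phi(t,\tau)BB_r^T\phi_r(t,\tau)^Td\tau,\\
Q_r(t)&=\int_t^{t_f}\phi_r(\tau,t)^TC_r^TC_r\phi_r(\tau,t)d\tau, &
Y(t)&=\int_t^{t_f}\phi(\tau,t)^TC^TC_r\phi_r(\tau,t)d\tau .
\end{aligned}
$$

### 2.2 Known optimality conditions

**Proposition 1** ([3, Theorems 6 and 7]). *The functional derivatives of $J$ with respect to $A_r,B_r,C_r$ vanish if and only if*
$$Q_rP_r=Y^TX,\qquad Q_rB_r=Y^TB,\qquad C_rP_r=CX. \tag{1}$$
*If, in addition, $P_r$ and $Q_r$ are invertible on $[t_0,t_f]$, then $V_r=XP_r^{-1}$ and $W_r=YQ_r^{-1}$ satisfy*
$$W_r^TV_r=I,\qquad B_r=W_r^TB,\qquad C_r=CV_r, \tag{2}$$
$$A_r=W_r^T(AV_r-\dot V_r),\qquad A_r=(W_r^TA+\dot W_r^T)V_r. \tag{3}$$

These relations are preserved by $C^1$ changes of the full and reduced coordinates. Using $\phi(t,t_0)$ and $\phi_r(t,t_0)$ as such changes, we assume in all proofs that $A=0$ and $A_r=0$. This preserves every regularity hypothesis made below. Then $K(t,\tau)=C(t)B(\tau)$, and $\mathcal M_r$ consists of the kernels $c(t)b(\tau)$ with continuous factors of sizes $p\times r$ and $r\times m$.

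Reversing time and transposing exchanges the two variables of a kernel. We call this symmetry *duality*.

## 3 Optimal reduced models of continuous-time LTV systems

We first identify the closure of $\mathcal M_r$ and extend the projection formulas to it. We then study the instants at which a minimizer can lose order.

### 3.1 Models with resets and existence of an optimum

For a kernel $g$ and an instant $s$, the Hankel operator and its adjoint are
$$G_sv=1_{>s}\int_{t_0}^s g(\cdot,\tau)v(\tau)^Td\tau,\qquad G_s^*u=1_{<s}\int_s^{t_f}u(t)^Tg(t,\cdot)\,dt,$$
where $v$ is row-valued and $u$ is column-valued. The *order of $g$ at $s$* is $\rho(s)=\operatorname{rank}G_s$. Put
$$\mathcal H_r=\{g:\rho(s)\le r\text{ for all }s\},\qquad R_s=\operatorname{Ran}G_s^*,\qquad O_s=\operatorname{Ran}G_s.$$
For $g\in\mathcal H_r$, $R_s$ is the smallest space in which $1_{<s}g(t,\cdot)$ lies for almost all $t>s$, and dually for $O_s$. Since $G_s$ is norm continuous in $s$, $\rho$ is lower semicontinuous. Also $\rho(t_0)=\rho(t_f)=0$.

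An interior instant with $\rho(s)<r$ is called a *reset*. For $g\in\mathcal M_r$ we have $\rho=\operatorname{rank}(Q_rP_r)$, so the resets are the interior instants at which a Gramian is singular. Finally, let
$$R_{s-}=\{v\in L_2(t_0,s):1_{<q}v\in R_q\ \ \forall q<s\},\qquad O_{s+}=\{u\in L_2(s,t_f):1_{>q}u\in O_q\ \ \forall q>s\}.$$

**Lemma 2.** *For $g\in\mathcal H_r$, the following statements and their duals hold.*

*(a) $1_{<s}R_t\subset R_s$ for $s<t$. Thus $N_t=R_t\oplus L_2(t,t_f)$ decreases in $t$.*

*(b) $\pi_{R_t}$ converges strongly to $\pi_{R_s}$ as $t\downarrow s$, and to $\pi_{R_{s-}}$ as $t\uparrow s$. Moreover, $R_s\subset R_{s-}$ and $\dim R_{s-}\le r$.*

*(c) $g(t,\cdot)$ lies in $R_t$ for almost every $t$.*

**Proof.** Part (a) follows from $1_{<s}G_t^*u=G_s^*(1_{>t}u)$.

For (b), note that $\pi_{R_t}=\pi_{N_t}-1_{>t}$ and that monotone families of projections have strong one-sided limits. The left limit of $N_t$ is $\bigcap_{q<s}N_q=R_{s-}\oplus L_2(s,t_f)$. The right limit is the closure of $\bigcup_{t>s}N_t$, which equals $N_s$ because $G_t^*u\to G_s^*u$. A strong limit of operators of rank at most $r$ has rank at most $r$.

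For almost every $t$, $1_{<q}g(t,\cdot)$ lies in $R_q$ for all rational $q<t$. Hence $g(t,\cdot)$ lies in $R_{t-}$. The spaces $R_{t-}\ominus R_t$ are the jumps of the family $N_t$, so they are mutually orthogonal. By separability, only countably many are nonzero. This proves (c). ∎

By (a) and (c), the projection of the input onto $R_t$ is a state of dimension $\rho(t)$. It determines the present output, and it can be updated from an earlier value and the intervening input.

**Proposition 3.** *$\mathcal H_r$ is the closure of $\mathcal M_r$, and $J$ attains the minimum value $J^*$ on $\mathcal H_r$. Every minimizing sequence has a subsequence converging in norm to a minimizer.*

**Proof.** The condition $\rho(s)\le r$ says that all determinants $\det[\langle G_sv_i,u_j\rangle]_{i,j=0}^r$ vanish. So $\mathcal H_r$ is weakly closed. It clearly contains $\mathcal M_r$.

Let $g\in\mathcal H_r$ and take a partition $t_0=s_0<\dots<s_N=t_f$. On the $j$th cell $(s_{j-1},s_j)$, put $g'(t,\cdot)=1_{<t}\pi_{R_{s_j}}g(t,\cdot)$. By Lemma 2 and dominated convergence, $g'\to g$ as the mesh tends to zero.

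Let $b_j$ be an $r\times m$ function whose nonzero rows form an orthonormal basis of $R_{s_j}$. By Lemma 2(a), $1_{<s_{j-1}}b_j=M_jb_{j-1}$ for some $r\times r$ matrices $M_j$. For $t$ in cell $j$ and $\tau<t$ in cell $i$, we therefore have
$$g'(t,\tau)=c_j(t)M_j\cdots M_{i+1}b_i(\tau),\qquad c_j\in L_2 .$$
This kernel depends continuously on the $M_j$, so we may perturb them to be invertible. It then equals $c(t)b(\tau)$, where $c=c_jM_j\cdots M_2$ and $b=(M_j\cdots M_2)^{-1}b_j$ on cell $j$. Approximating $b$ and $c$ in $L_2$ by continuous functions proves density.

A minimizing sequence is bounded, so a subsequence $g_j$ has a weak limit $g\in\mathcal H_r$. Weak lower semicontinuity gives $J(g)=J^*$. Then $\|h-g_j\|\to\|h-g\|$, so the convergence is strong. ∎

From now on, *local minimizer* means a local minimizer of $J$ on $\mathcal H_r$ in the $L_2$ norm.

### 3.2 Projection formulas without an invertibility assumption

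For $g\in\mathcal H_r$, consider the spaces of kernels
$$
\begin{aligned}
\mathcal C(g)&=\{f: f(t,\cdot)\text{ lies in }R_t\text{ for a.e. }t\},\\
\mathcal B(g)&=\{f: f(\cdot,\tau)\text{ lies in }O_\tau\text{ for a.e. }\tau\},\\
\mathcal A_s(g)&=\operatorname{span}\{u(t)v(\tau):u\in O_s,\ v\in R_s\}.
\end{aligned}
$$
By Lemma 2, the first two contain $g$ and are contained in $\mathcal H_r$. Moreover,
$$g+\sum_i u_i(t)v_i(\tau)\in\mathcal H_r\quad\text{if } u_i\in O_{s+},\ v_i\in R_{s-}. \tag{4}$$
Indeed, the added term does not enlarge $R_q$ for $q<s$, nor $O_q$ for $q>s$. Lower semicontinuity covers $q=s$.

**Definition 4.** A kernel $g\in\mathcal H_r$ is *stationary* if $e$ is orthogonal to $\mathcal C(g)$, to $\mathcal B(g)$ and to every $\mathcal A_s(g)$.

Local minimizers are stationary, because $J$ can be varied along each of these spaces within $\mathcal H_r$.

**Theorem 5.** *(a) Let $g\in\mathcal H_r$ be stationary, with $\rho\equiv k\ge1$ on an open interval $\mathcal I=(a,a')$. Then $g$ has a realization of order $k$ on $\mathcal I$, in the sense that*
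$$g(t,\tau)=c(t)b(\tau)\quad\text{for }(t,\tau)\in\Delta,\ t>a,\ \tau<a',$$
*with $c$ of size $p\times k$ and $b$ of size $k\times m$. For the model $(A_r,B_r,C_r)=(0,b,c)$, the following hold on $\mathcal I$: $b,c$ are continuous, $P_r,Q_r$ are positive definite, $V_r,W_r$ are $C^1$, and (2), (3) are satisfied. If $A,B,C$ are analytic, so are these functions on $\mathcal I$.*

*(b) Every model with continuous coefficients that satisfies (1) is stationary. Its order is locally constant outside at most $2r$ interior instants.*

**Proof.** (a) Let $s\in\mathcal I$. For $q<q'$ near $s$, the operator $1_{<q}G_{q'}^*$ is close to $G_s^*$ and has rank at least $k$. Hence the restriction map $R_{q'}\to R_q$ is bijective. By compactness and composition, this holds for all $q<q'$ in $\mathcal I$.

There is therefore one function $b$ on $(t_0,a')$ such that the rows of $1_{<q}b$ form a basis of $R_q$ for every $q\in\mathcal I$. Expanding $1_{<q}g(t,\cdot)$, $t>q$, in this basis gives coefficients $c(t)$ that do not depend on $q$. The columns of $1_{>q}c$ form a basis of $O_q$. So $P_r(q)$ and $Q_r(q)$ are finite and positive definite.

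On $\mathcal I$, the three orthogonality conditions read
$$\int_{t_0}^te(t,\tau)b(\tau)^Td\tau=0,\quad \int_\tau^{t_f}c(t)^Te(t,\tau)dt=0,\quad \int_s^{t_f}\!\!\int_{t_0}^sc^Te\,b^Td\tau\,dt=0. \tag{5}$$
These are the equations (1), and (2) follows as in [3]. Since $V_r,W_r$ are continuous, so are $b,c$ after a change on a null set. Hence $V_r,W_r$ are $C^1$, and
$$\dot V_r=(B-V_rb)b^TP_r^{-1}.$$
By (2), $W_r^T\dot V_r=0$ and then $\dot W_r^TV_r=0$, which is (3). Substituting (2) into the differential equations for $P_r,X,Q_r,Y$ gives a closed system of ordinary differential equations. It is analytic when the data are.

(b) For $g=cb\in\mathcal M_r$, the rows of $1_{<s}b$ span a space containing $R_s$, and dually. So (5), which is equivalent to (1), implies stationarity. The order is determined by $\operatorname{Ran}P_r(t)$ and $\ker Q_r(t)$. Both subspaces increase with $t$, so each changes at most $r$ times. ∎

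### 3.3 Behaviour of a local minimizer at a reset

Throughout this subsection, $g$ is a local minimizer. By stationarity, its sections agree almost everywhere with the bounded functions
$$\alpha(t)=\pi_{R_t}h(t,\cdot),\qquad \beta(\tau)=\pi_{O_\tau}h(\cdot,\tau).$$
By Lemma 2(b), $\alpha$ is right continuous with left limits, and dually for $\beta$. We redefine $\alpha(t_f)$ and $\beta(t_0)$ as the one-sided limits.

We shall use the following *pruning* operation. Let $O_s\subset U\subset O_{s+}$, and put $U_\tau=1_{>\tau}U\subset O_\tau$ for $\tau>s$. Let $g^\delta$ be obtained from $g$ by replacing $g(\cdot,\tau)$ with $\pi_{U_\tau}h(\cdot,\tau)$ for $s<\tau<s+\delta$. Then $g^\delta\in\mathcal B(g)$, and its order on $[s,s+\delta]$ is at most $\dim U$. Since $e\perp\mathcal B(g)$,
$$J(g^\delta)-J(g)=\|g^\delta-g\|^2=\int_s^{s+\delta}\lambda(\tau)d\tau, \tag{6}$$
where
$$\lambda(\tau)=\|\beta(\tau)-\pi_{U_\tau}\beta(\tau)\|^2=\|\beta(\tau)\|^2-\|\pi_{U_\tau}h(\cdot,\tau)\|^2 .$$

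**Lemma 6.** *The functions $\alpha$ and $\beta$ are continuous on $[t_0,t_f]$.*

**Proof.** By duality, it suffices to exclude a jump of $\alpha$ at an interior instant $s$. At such a jump there is a unit vector $\psi\in R_{s-}\ominus R_s$ for which the right continuous function
$$\gamma(t)=\int\big(h(t,\cdot)-\alpha(t)\big)\psi^Td\tau$$
has $\gamma_0:=\gamma(s)\ne0$. In particular, $\rho(s)<r$.

*Case 1: $O_{s+}=O_s$.* Prune with $U=O_s$. Since $\lambda(\tau)\le\|\beta(\tau)-1_{>\tau}\beta(s)\|^2\to0$ as $\tau\downarrow s$, this costs $o(\delta)$. Now add the kernel $1_{(s,s+\delta)}(t)\gamma_0\psi(\tau)$. It does not enlarge $R_q$ for $q<s$ and does not affect the Hankel operators at $q>s+\delta$. On $[s,s+\delta]$ the new order is at most $\rho(s)+1\le r$. The addition changes $J$ by
$$\int_s^{s+\delta}\big(|\gamma_0|^2-2\gamma_0^T\gamma(t)\big)dt=-\delta|\gamma_0|^2+o(\delta).$$
This contradicts local minimality.

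*Case 2: there is a unit vector $\varphi\in O_{s+}\ominus O_s$.* By (4), $g_\theta=g+\theta\varphi(t)\psi(\tau)$ belongs to $\mathcal H_r$ for all real $\theta$. Local minimality forces the linear term in $\theta$ to vanish, so $J(g_\theta)=J(g)+\theta^2$.

Let $f_\theta$ be the projection of $h-g_\theta$ onto $\mathcal C(g_\theta)$. It is bounded as $\theta\to0$. Hence, for a fixed small $\sigma\in(0,1)$ and all small $\theta$,
$$J(g)\le J(g_\theta+\sigma f_\theta)\le J(g)+\theta^2-\sigma\|f_\theta\|^2 .$$
Thus $\|f_\theta\|^2=O(\theta^2)$. We show that this is false.

For $t>s$, put $v_t=G_t^*\varphi$ and $a_t=\|1_{>t}\varphi\|^2$. Since $G_s^*\varphi=0$, on $(t_0,s)$ we have $v_t=-\int_s^t\varphi(t')^Tg(t',\cdot)dt'$. On $(s,t)$ we have $|v_t(\tau)|\le\|\beta(\tau)\|$. As $\alpha$ and $\beta$ are bounded, $\|v_t\|^2\le\kappa(t-s)$ for some constant $\kappa>0$.

The vector $z_t=v_t+\theta a_t\psi$ is the image of $\varphi$ under the adjoint Hankel operator of $g_\theta$ at $t$. It satisfies $\|z_t\|^2\le2\kappa(t-s)+2\theta^2$. Since $e(t,\cdot)\perp v_t$, we have $\int e(t,\cdot)z_t^T=\theta a_t\gamma(t)$, and so
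$$\int(h-g_\theta)(t,\cdot)\,z_t^Td\tau=\theta a_t\gamma(t)-\theta\varphi(t)\langle\psi,z_t\rangle .$$
Fix $\delta$ such that $a_t^2|\gamma(t)|^2\ge|\gamma_0|^2/2$ on $(s,s+\delta)$. There $z_t\neq0$ for $\theta\ne0$. Projecting each section onto $z_t$ alone and using $|x-y|^2\ge|x|^2/2-|y|^2$ gives
$$\frac{\|f_\theta\|^2}{\theta^2}\ge\int_s^{s+\delta}\Big(\frac{a_t^2|\gamma(t)|^2}{2\|z_t\|^2}-|\varphi(t)|^2\Big)dt\ge\frac{|\gamma_0|^2}{8}\int_0^\delta\frac{dx}{\kappa x+\theta^2}-1 .$$
The right side tends to infinity as $\theta\to0$, a contradiction. ∎

Next we vary the time parametrization. Let $\xi$ be smooth on a compact interval and vanish at its ends. For small $\epsilon$, the map
$$(T_\epsilon v)(t)=\big(1+\epsilon\dot\xi(t)\big)^{1/2}\,v\big(t+\epsilon\xi(t)\big)$$
is unitary on $L_2$ of that interval and tends strongly to the identity. On kernels we let it act in both variables. It then preserves the triangle $\tau<t$ and the maximal order. For $C^1$ functions, its derivative at $\epsilon=0$ is
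$$Lv=\xi\dot v+\tfrac12\dot\xi v,\qquad Lf=\xi(t)\partial_1f+\xi(\tau)\partial_2f+\tfrac12\big(\dot\xi(t)+\dot\xi(\tau)\big)f .$$
Unitarity gives $\langle f,Lf\rangle=0$ on the triangle.

**Lemma 7.** *If $B,C$ are $C^1$, then $E(t)=\|\alpha(t)\|^2+\|\beta(t)\|^2$ is $C^1$ on $[t_0,t_f]$, and*
$$\dot E(t)=2\langle\partial_1K(t,\cdot),\alpha(t)\rangle+2\langle\partial_2K(\cdot,t),\beta(t)\rangle. \tag{7}$$

**Proof.** We have $J(T_\epsilon^{-1}g)=\|h\|^2+\|g\|^2-2\langle T_\epsilon h,g\rangle$, so $\langle Lh,g\rangle=0$. Now $\langle h(t,\cdot),\alpha(t)\rangle=\|\alpha(t)\|^2$, and dually. Hence $\int(\xi S+\dot\xi E)\,dt=0$, where $S$ is the right side of (7). By Lemma 6, $E$ and $S$ are continuous, and the claim follows. ∎

Both main theorems use the following *local factors*. Fix $s\in[t_0,t_f)$ and translate time so that $s=0$. Let $O_0\subset U\subset O_{0+}$ and $k=\dim U$, and let the columns of $c$ be an orthonormal basis of $U$. For small $q\geq0$, put
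$$\bar b(\tau)=\int_0^{t_f}c(t)^TK(t,\tau)dt,\qquad b_q=\Big(\int_q^{t_f}c^Tc\Big)^{-1}1_{<q}\int_q^{t_f}c(t)^Tg(t,\cdot)dt .$$
Lemma 6 gives the following facts.

**(F1)** We have $c\,\bar b(\tau)=\pi_UK(\cdot,\tau)$, and $b_q$ lies in $R_q$. Since $\int c^T\beta(0)=\bar b(0)$, we have $b_q=\bar b(0)+o(1)$ uniformly on $(0,q)$ as $q\downarrow0$.

**(F2)** Suppose $U=O_0$. Then $g=c(t)b_0(\tau)$ for $t>0>\tau$, the rows of $b_0$ form a basis of $R_0$, and $b_q=b_0$ on $\tau<0$. Put
$$P_0=\int b_0b_0^T,\qquad \bar c(t)=\int K(t,\cdot)b_0^T\,P_0^{-1}.$$
Then $\bar c(t)b_0=\pi_{R_0}K(t,\cdot)$. Moreover, $c(t)=\int\alpha(t)b_0^T\,P_0^{-1}$ is continuous for $t\ge0$, and $c(0)=\bar c(0)$.

The functions $\bar b,\bar c$ are as smooth as $B,C$. If $k=0$, all these factors are empty and their products are zero.

### 3.4 The resets form a countable set

For smooth coefficients, consider the condition
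$$\operatorname{rank}\big[\partial_1^i\partial_2^jK(s,s)\big]_{i,j\ge0}\ \ge\ r\quad\text{for all }s\in[t_0,t_f]. \tag{8}$$
This block matrix is the product of the observability and controllability matrices of [12], taken with derivatives of all orders. For a minimal analytic system its rank is $n$. Indeed, with $A=0$, a vector annihilating all derivatives of $B$ at $s$ annihilates $B$ identically, and likewise for $C$. In particular, (8) holds for all minimal LTI systems.

**Theorem 8.** *Let $A,B,C$ be $C^\infty$ and satisfy (8). For every local minimizer, the set $Z=\{s:\rho(s)<r\}$ is closed and countable. It is finite if $r=1$. On each component of $[t_0,t_f]\setminus Z$, the minimizer has a realization of order $r$ with continuous coefficients and positive definite Gramians, and (2), (3) hold.*

**Proof.** We show that, for each $k<r$, every point of $\{\rho=k\}$ is isolated in that set. Then $Z$ is countable. It is closed by lower semicontinuity, and for $r=1$ it is compact and discrete. The last assertion follows from Theorem 5.

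By translation and duality, suppose that $\rho(0)=\rho(\delta)=k<r$ for a sequence $\delta\downarrow0$. Take the local factors with $U=O_0$. Write $b=b_\delta$ and $\Delta_\delta=\{0<\tau<t<\delta\}$. By (F1) and (F2), $b$ and $c$ are bounded on $(0,\delta)$ uniformly in $\delta$. All implied constants below are independent of $\delta$.

*Step 1: splitting.* The rows of $b$ are independent and lie in $R_\delta$, so they form a basis of it. For $t>\delta$, comparison on $\tau<0$ shows that $1_{<\delta}g(t,\cdot)=c(t)b$. Therefore
$$g=c(t)b(\tau)+w\quad\text{on }\Delta\cap\{t>0,\ \tau<\delta\}, \tag{9}$$
where $w$ is supported in $\Delta_\delta$.

For $0<q<\delta$, $R_q$ is the sum of the row span of $1_{<q}b$ and the corresponding space of $w$. The sum is direct, because the elements of the latter vanish on $\tau<0$. Hence $w\in\mathcal H_{r-k}$.

Conversely, we stay in $\mathcal H_r$ if in (9) we change $b,c$ on $(0,\delta)$ within $L_2$ and replace $w$ by any element of $\mathcal H_{r-k}$ supported in $\Delta_\delta$. This is clear at instants in $[0,\delta]$. At $q<0$ the space $R_q$ is not enlarged, and at $q>\delta$ the space $O_q$ is not enlarged.

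By Lemma 6, $w(t,\cdot)=\alpha(t)-c(t)1_{<t}b$ is continuous in $t\in[0,\delta]$. At $t=\delta$ it lies in $R_\delta$ and vanishes on $\tau<0$, so it is zero. Thus
$$\|w(t,\cdot)\|\to0\quad\text{as }t\uparrow\delta. \tag{10}$$

*Step 2: size of the terms.* On $(0,\delta)^2$, put
$$f=K-cb,\quad f_*=K-\bar c\,\bar b,\quad c_1=c-\bar c,\quad b_1=b-\bar b,\quad \mu=\operatorname{ess\,sup}|f| .$$
On $\Delta_\delta$ we have $f=e+w$. The sections of $w$ lie in $R_t$ and $O_\tau$, so they are orthogonal to those of $e$. Hence $\langle f,w\rangle=\|w\|^2$. Also, all sections of $e$ and $w$ over $\Delta_\delta$ have $L_2$ norm at most $\mu\sqrt\delta$, and thus $L_1$ norm at most $\mu\delta$.

The relations $\int_{t_0}^te\,b^Td\tau=0$ and $\int_\tau^{t_f}c^Te\,dt=0$ give
$$c_1(t)P_0=\int_0^te(t,\tau)b(\tau)^Td\tau,\qquad -b_1(\tau)=\int_0^\tau c^Tf\,dt+\int_\tau^\delta c^Tw\,dt .$$
So $c_1$, $b_1$ and $f-f_*=-c_1b-\bar c\,b_1$ are uniformly $O(\delta\mu)$.

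The function $f_*$ is smooth and independent of $\delta$. The matrix of derivatives of $\bar c\,\bar b$ at the origin has rank at most $k<r$. By (8), the Taylor series of $f_*$ at the origin is therefore nonzero. Let $F$ be its lowest homogeneous term, of degree $d\ge0$. Then $\mu\le O(\delta^d)+O(\delta\mu)$, so
$$\mu=O(\delta^d),\qquad c_1,\ b_1,\ f-F=O(\delta^{d+1}). \tag{11}$$

Choose a unit kernel $u$ that equals a constant rank-one matrix on a small rectangle in $\Delta_1$, vanishes elsewhere, and has $\langle F,u\rangle\ne0$. Put $u_\delta(t,\tau)=\delta^{-1}u(t/\delta,\tau/\delta)$. By Step 1 we may replace $w$ by $\langle f,u_\delta\rangle u_\delta$. This moves $g$ by $O(\delta^{d+1})$ and changes $J$ by $\|w\|^2-\langle f,u_\delta\rangle^2$. For small $\delta$, local minimality gives
$$\|w\|^2\ge\langle f,u_\delta\rangle^2=\delta^{2d+2}\big(\langle F,u\rangle^2+O(\delta)\big). \tag{12}$$

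*Step 3: dilation.* For $0<\zeta<\delta$, choose a smooth $\xi$ on $[0,\delta]$ with
$$\xi(t)=t\text{ on }[0,\delta-\zeta],\qquad \xi(\delta)=0,\qquad 0\le\xi\le\delta,\qquad \int|\dot\xi|\le2\delta .$$
Replace $c_1,b_1,w$ by their images under $T_\epsilon^{-1}$, keeping $\bar c,\bar b$ fixed. This is admissible by Step 1. The error changes in three regions.

On $\{0<t<\delta,\ \tau<0\}$, the squared error is a constant plus $\int_0^\delta|c_1P_0^{1/2}|^2dt$. It does not depend on $\epsilon$.

On $\{t>\delta,\ 0<\tau<\delta\}$, the term quadratic in $b_1$ is likewise invariant. Since $\int_0^{t_f}c^T(K-c\bar b)dt=0$, the linear term becomes $2\langle T_\epsilon\eta,b_1\rangle$, where
$$\eta(\tau)=\int_0^\delta c(t)^T\big(f_*(t,\tau)-c_1(t)\bar b(\tau)\big)dt .$$
This fixed function is smooth, with $\eta=O(\delta^{d+1})$ and $\dot\eta=O(\delta^d)$.

On $\Delta_\delta$, unitarity shows that the squared error is
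$$\|T_\epsilon f_*-c_1T_\epsilon\bar b-(T_\epsilon\bar c)b_1-c_1b_1-w\|^2 .$$

The derivative of $J$ at $\epsilon=0$ vanishes, so
$$\langle e,\ Lf_*-c_1L\bar b-(L\bar c)b_1\rangle_{\Delta_\delta}+\langle L\eta,b_1\rangle=0. \tag{13}$$

Put $\chi=1+|\dot\xi(t)|+|\dot\xi(\tau)|$. Consider two functions on $\Delta_\delta$, one bounded by $O(\delta^j)\chi$ and the other with all sections of $L_1$ norm $O(\delta^i)$. Their inner product is $O(\delta^{i+j+1})$, uniformly in $\zeta$.

The functions $L(f_*-F)$, $c_1L\bar b$ and $(L\bar c)b_1$ are $O(\delta^{d+1})\chi$, and the sections of $e$ have $L_1$ norm $O(\delta^{d+1})$. Also $L\eta=O(\delta^{d+1})(1+|\dot\xi|)$, so $\langle L\eta,b_1\rangle=O(\delta^{2d+3})$. Thus (13) gives $\langle e,LF\rangle_{\Delta_\delta}=O(\delta^{2d+3})$.

Now $e=F-w+(f-F)$, $LF=O(\delta^d)\chi$ and $\langle F,LF\rangle_{\Delta_\delta}=0$. With (11), we obtain
$$\langle w,LF\rangle=O(\delta^{2d+3})\quad\text{uniformly in }\zeta .$$

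Let $\zeta\to0$ with $\delta$ fixed. For $t<\delta-\zeta$, Euler's identity gives $LF=(d+1)F$. The contribution of $t>\delta-\zeta$ is at most a constant times $\iint|w|\chi$ over that strip, and this tends to zero:

- For the term $|\dot\xi(t)|$, use (10) and $\int|\dot\xi|\le2\delta$.
- For the term $|\dot\xi(\tau)|$ with $\tau>\delta-\zeta$, use $\int_\tau^\delta|w|\,dt\le\mu\sqrt{\zeta\delta}$.
- The remaining weights are bounded, and the area of the strip tends to zero.

Hence $(d+1)\langle w,F\rangle=O(\delta^{2d+3})$. By (11),
$$\|w\|^2=\langle w,F\rangle+\langle w,f-F\rangle=O(\delta^{2d+3}).$$
This contradicts (12) for small $\delta$. ∎

### 3.5 Optimal models with continuous coefficients

The next theorem gives a condition on the full-order system alone under which the conclusion of Proposition 1 holds on the closed horizon.

**Theorem 9.** *Let $A$ be continuous, let $B,C$ be $C^1$, and let $g$ be a local minimizer.*

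*(a) At every interior instant, $\rho(s)\ge\min\{r,\operatorname{rank}C(s)B(s)\}$.*

*(b) Suppose $\operatorname{rank}C(t)B(t)\ge r$ on $[t_0,t_f]$. Then $g\in\mathcal M_r$, with $P_r(t)>0$ for $t>t_0$ and $Q_r(t)>0$ for $t<t_f$. The matrices $V_r,W_r$ extend continuously to $[t_0,t_f]$ and satisfy (2) there. The first formula in (3) holds on $(t_0,t_f]$ and the second on $[t_0,t_f)$. In particular, $J^*$ is attained in $\mathcal M_r$.*

**Proof.** Fix $s\in[t_0,t_f)$ and translate it to $0$. Take $U=O_0$ if $s$ is interior. If $s=t_0$, let $U$ be the span of the columns of $\beta(0)$. In both cases $O_0\subset U\subset O_{0+}$ and $\beta(0)=\pi_UK(\cdot,0)$. Put $k=\dim U$ and $M=C(0)B(0)$. We claim that
$$k<r\ \Longrightarrow\ \operatorname{rank}M\le k. \tag{14}$$

Take the local factors for $U$. If $s=t_0$, then $\beta(0)=c\,\bar b(0)$ shows that $\bar b(0)$ has full row rank, and we define $\bar c\equiv M\bar b(0)^+$. In both cases, put
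$$M_0=\bar c(0)\bar b(0),\qquad \omega=2\operatorname{Tr}(M^TM_0)-|M_0|^2 .$$

We apply the inequality $\|\pi_Su\|^2\ge2\langle u,z\rangle-\|z\|^2$, valid for $z$ in $S$, twice. First take $z=\bar c(q)b_q$, which lies in $R_q$. By (F1) and (F2), as $q\downarrow0$,
$$\|\alpha(q)\|^2\ge\|\pi_{R_0}K(q,\cdot)\|^2+q\omega+o(q). \tag{15}$$
The first term on the right is zero when $s=t_0$. Next take $z=1_{>q}c\,\bar b(q)$, which lies in $U_q$. This gives
$$\|\pi_{U_q}h(\cdot,q)\|^2\ge\|\pi_UK(\cdot,q)\|^2-\int_0^q\Big(2\operatorname{Tr}\big(K(t,q)^Tc(t)\bar b(q)\big)-|c(t)\bar b(q)|^2\Big)dt .$$
If $s$ is interior, the integrand tends uniformly to $\omega$ by (F2). If $s=t_0$, then for any value of $c(t)$ it is at most $|K(t,q)\bar b(q)^+\bar b(q)|^2$, which tends to $|M_0|^2=\omega$. Hence
$$\|\pi_{U_q}h(\cdot,q)\|^2\ge\|\pi_UK(\cdot,q)\|^2-q\omega+o(q). \tag{16}$$

The function $E_0(q)=\|\pi_{R_0}K(q,\cdot)\|^2+\|\pi_UK(\cdot,q)\|^2$ is $C^1$. It satisfies $E_0(0)=E(0)$ and, by (7), $\dot E_0(0)=\dot E(0)$. Adding (15) and (16) gives
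$$0\le\lambda(q)=E(q)-\|\alpha(q)\|^2-\|\pi_{U_q}h(\cdot,q)\|^2\le E(q)-E_0(q)+o(q)=o(q).$$
By (6), pruning costs only $o(\delta^2)$.

For $0<\tau<\delta$ and $t>\tau$, the pruned kernel is $c(t)b'(\tau)$, where
$$b'(\tau)=\Big(\int_\tau^{t_f}c^Tc\Big)^{-1}\int_\tau^{t_f}c^TK(\cdot,\tau)\,dt=\bar b(0)+o(1).$$
If $s$ is interior, this kernel equals $M_0+o(1)$ on $\Delta_\delta$. If $s=t_0$, we also replace $c(t)$, for $t<\delta$, by its least squares value
$$\int_0^tK(t,\cdot)b'^T\Big(\int_0^tb'b'^T\Big)^{-1}=\bar c+o(1).$$
This does not increase $J$ and keeps the order on $[0,\delta]$ at most $k$. The kernel again equals $M_0+o(1)$ on $\Delta_\delta$.

If $k<r$, we may now add on $\Delta_\delta$ a constant matrix equal to a best rank-one approximation of $M-M_0$. The result belongs to $\mathcal H_r$, tends to $g$ as $\delta\to0$, and has cost at most
$$J(g)-\tfrac12\delta^2\|M-M_0\|_2^2+o(\delta^2).$$
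So $M=M_0$. This proves (14), and hence (a).

Under the hypothesis of (b), $\rho\equiv r$ on $(t_0,t_f)$. Let $g=cb$ now be the realization of Theorem 5 on this interval. Every element of $O_{t_0+}$ has the form $cv$ with $v\in\mathbb R^r$. By (14), the columns of $\beta(t_0)$ span an $r$-dimensional subspace of $O_{t_0+}$. Therefore $c\in L_2(t_0,t_f)$.

It follows that $Q_r$, $Y$, $W_r$ and $b=W_r^TB$ extend continuously to $t_0$, with $Q_r(t_0)>0$. Since $\beta(t_0)=c\,b(t_0)$, the matrix $b(t_0)$ has rank $r$. Dividing $X(t)$ and $P_r(t)$ by $t-t_0$ gives
$$V_r(t)\to B(t_0)b(t_0)^T\big(b(t_0)b(t_0)^T\big)^{-1}\quad\text{as }t\downarrow t_0 .$$
So $c=CV_r$ extends continuously to $t_0$, and $W_r$ is $C^1$ up to $t_0$. The dual argument applies at $t_f$. The formulas extend by continuity, and Proposition 3 gives the last assertion. ∎

The hypothesis of (b) requires $r\le\min\{m,p\}$. For any $r\le n$, it can be met by adding small artificial inputs and outputs.

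**Corollary 10.** *Let $A$ be continuous and $B,C$ be $C^1$. For $\epsilon>0$, the system with input matrix $[B\ \ \epsilon I_n]$ and output matrix $[C^T\ \ \epsilon I_n]^T$ has a globally optimal order-$r$ model as in Theorem 9(b). Its matrices $V_r,W_r$ project $(A,B,C)$, through (2) and (3), to a model in $\mathcal M_r$ with $J\le J^*+O(\epsilon^2)$ as $\epsilon\to0$.*

**Proof.** The product of the enlarged output and input matrices contains the block $\epsilon^2I_n$, so Theorem 9(b) applies. Padding an optimal kernel for $h$ with zeros shows that the enlarged problem has optimal value at most $J^*+O(\epsilon^2)$. Deleting the added inputs and outputs does not increase the error. ∎

### 3.6 A monotone projection-based scheme

The iteration of [3] updates all reduced matrices at once, and no convergence result is given for it there. The following scheme enforces the three conditions in turn.

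**Algorithm 1.** Start from any $g\in\mathcal H_r$ and repeat:

1. Replace $g$ by $\pi_{\mathcal C(g)}h$.
2. Replace $g$ by $\pi_{\mathcal B(g)}h$.
3. Choose $s$ such that $\|\pi_{\mathcal A_s(g)}(h-g)\|$ is at least half its supremum over $s$. Add $\pi_{\mathcal A_s(g)}(h-g)$ to $g$.

In a realization on an interval of constant order, Step 1 sets $C_r=CV_r$ and Step 2 sets $B_r=W_r^TB$. Step 3 multiplies the reduced state by $W_r(s)^TV_r(s)$ at the instant $s$.

**Theorem 11.** *Let $A,B,C$ be continuous, and let $g_j$ be the kernel after $j$ steps of Algorithm 1. Then*
$$J(g_j)-J(g_{j+1})=\|g_{j+1}-g_j\|^2 .$$
*The sequence is relatively compact in $L_2$. All its accumulation points are stationary and have the same error.*

**Proof.** Each step projects $h$ onto an affine subspace of $\mathcal H_r$ through the current iterate. This gives the identity. So $J(g_j)$ converges, the sequence is bounded, and $\|g_{j+1}-g_j\|\to0$.

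An output of Step 1 has sections $C(t)\pi_{R_t}B$, where $R_t$ belongs to the preceding iterate. By Lemma 2(a), the function $\vartheta(t)=\|\pi_{N_t}B\|^2+\|1_{>t}B\|^2$ is nonincreasing with values in $[0,2\|B\|^2]$, and
$$\|\pi_{R_t}B-\pi_{R_{t'}}B\|^2\le2|\vartheta(t)-\vartheta(t')| .$$
Partition the horizon into cells of length $\ell$. For functions on $[t_0,t_f]^2$, let $\Pi_1$ and $\Pi_2$ average over these cells in the first and second variable. Summing the last inequality over the cells and using the uniform continuity of $C$ gives $\|g-\Pi_1g\|\le\varepsilon(\ell)$ for every output $g$ of Step 1. Here $\varepsilon(\ell)\to0$ as $\ell\to0$, and $\varepsilon$ depends only on the full-order system. Dually, we may assume $\|g-\Pi_2g\|\le\varepsilon(\ell)$ for every output of Step 2.

Consecutive iterates approach each other, so
$$\limsup_j\|g_j-\Pi_1\Pi_2g_j\|\le2\varepsilon(\ell).$$
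Since $\Pi_1\Pi_2$ has finite rank, the sequence is relatively compact.

Let $g$ be an accumulation point. For each of the three steps, $g$ is a limit of inputs $g_j$ to that step. Along such a subsequence, the Hankel operators $G_s^j$ converge to $G_s$ uniformly in $s$.

For Step 1, $(h-g_{j+1})(t,\cdot)$ lies in $\ker G_t^j$. Along a further subsequence, these sections converge for almost every $t$. So $e(t,\cdot)$ lies in $\ker G_t=R_t^\perp$, that is, $e\perp\mathcal C(g)$. Dually, $e\perp\mathcal B(g)$.

For Step 3, let $H_s$ be the Hankel operator of $h$. For every $s$,
$$\|G_s^{j*}(H_s-G_s^j)G_s^{j*}\|\le2\|g_j\|^2\,\|g_{j+1}-g_j\|\to0 .$$
Thus $G_s^*(H_s-G_s)G_s^*=0$, which means $e\perp\mathcal A_s(g)$. ∎

**Remark 12.** Theorem 11 does not assert that the whole sequence converges, or that its accumulation points are minimizers. It says nothing about the simultaneous iteration of [3].

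## 4 Examples

The first example illustrates Theorem 9. The second shows that resets do occur.

### 4.1 Example 1

The first test problem of [3] has $r=1$, horizon $[0,2]$ and
$$A(t)=\begin{bmatrix}t&2e^{-t}\\1&te^{-t}\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix}.$$
Here $CB=2$. By Theorem 9, a globally optimal first-order model with continuous coefficients exists, and it is a Petrov–Galerkin projection on all of $[0,2]$.

### 4.2 Example 2

**Proposition 13.** *There is a minimal single-input single-output system on $[-1,1]$, with $A=0$, polynomial $B,C$, and $C(t)B(t)\ne0$ for $t\ne0$, such that every global minimizer for $r=1$ has a reset at $0$. For this system, $J^*$ is not attained in $\mathcal M_1$.*

**Proof.** *Construction.* Let $d$ be even, $\nu=d+1$ and $a=8\nu-\frac12$. Call $(t,\tau)\mapsto(-\tau,-t)$ the mirror map. Define a mirror-symmetric kernel $\hat g$ by
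$$\hat g=t^{d-a}\tau^a\ \ (0<\tau<t),\qquad \hat g=0\ \ (\tau<0<t).$$
For an even polynomial $q(x)=\sum q_jx^j$ and $d\ge2\deg q$, put
$$K(t,\tau)=\sum_jq_j\Big(\frac{t+\tau}2\Big)^{d-j}\big(d(t-\tau)\big)^j .$$
This polynomial is mirror-symmetric and, like $\hat g$, homogeneous of degree $d$.

Set $t=1$ and $\tau=1-x/d$ for $0<x<2d$. As $d\to\infty$, we have $K\to e^{-x/2}q(x)$ and $\hat g\to e^{-8x}$ in $L_2(0,\infty)$, with dominating functions $e^{-x/4}\sum|q_j|x^j$ and $e^{-8x}$. Polynomials are dense in $L_2(\mathbb R,e^{-|x|}dx)$, because this weight has an exponential moment. So an even $q$ with $q(0)\ne0$ can be chosen to make the two limits arbitrarily close.

Put $\epsilon=10^{-5}$, and $\delta_j=2^{-j/\nu}$ for real $j\ge0$. By homogeneity, we can choose $q$, then $d$, and then rescale $K$ and $\hat g$ by a common factor so that
$$\|\hat g\|=2^{-j},\qquad\|h-\hat g\|\le\epsilon2^{-j}\qquad\text{on }\{|\tau|<t<\delta_j\}. \tag{17}$$
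The wedge $\{|\tau|<t<1\}$ and its mirror image cover $\Delta$ up to a null set.

Write $K=\sum k_jt^{d-j}\tau^j$, retaining only the nonzero $k_j$. Then $A=0$, $B(\tau)=(\tau^j)_j$ and $C(t)=(k_jt^{d-j})_j$ form a minimal realization. Moreover, $C(t)B(t)$ is a nonzero multiple of $t^d$.

*A minimizer must have a reset.* Suppose a global minimizer $g$ has none. By Theorem 5, $g=c(t)b(\tau)$ on $\Delta$, and $n_b(t)=\|1_{<t}b\|$ is positive and finite on $(-1,1)$. We prove by induction on the integer $j\ge0$ that
$$\|g-\hat g\|\le2^{-j}/32\quad\text{on }\Delta\cap\{0<t<\delta_j\}\text{ and on its mirror image.} \tag{18}$$

We first note a consequence of (18) for $j\ge1$. On the strip $\delta_{j+1/2}<t<\delta_j$, the kernel $\hat g$ has norm $2^{-j}/\sqrt2$. Its part with $\tau<\delta_{j+1}$ has at most $1/16$ of that norm. For $g=cb$, the corresponding ratio is at least $n_b(\delta_{j+1})/n_b(\delta_j)$. Hence
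$$\frac{n_b(\delta_{j+1})}{n_b(\delta_j)}\le\frac{1/16+\sqrt2/32}{1-\sqrt2/32}<\frac18. \tag{19}$$

Assume (18) for all indices $i<j$. Define $g'$ for $t>0$ as follows:

- $g'=\hat g$ if $\tau<0$ or $t<\delta_j$.
- $g'=g$ if $\tau>\delta_j$.
- For $0<\tau<\delta_j<t$, replace $b$ in $g=cb$ by its orthogonal projection onto $\tau^a$ in $L_2(0,\delta_j)$.

Use the mirror construction for $t<0$. Then $g'\in\mathcal H_1$, and $D=g-g'$ is orthogonal to $g'-\hat g$. So $J(g)\le J(g')$ gives
$$\|D\|^2\le2\langle h-\hat g,D\rangle .$$

By (17), the region $\{|\tau|<t<\delta_j\}$ contributes at most $\epsilon2^{-j}\|D\|$ to the inner product. Next consider a strip $\delta_{i+1}<t<\delta_i$ with $i<j$. There $\|g\|\le2\cdot2^{-i}$ by (18), and (19) gives
$$\|D(t,\cdot)\|\le|c(t)|\,n_b(\delta_j)\le8^{-(j-i-1)}\|g(t,\cdot)\| .$$
The parts of these strips inside the wedge therefore contribute at most
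$$\sum_{i<j}2\epsilon\,4^{-i}8^{-(j-i-1)}\le16\epsilon\,4^{-j}.$$
Adding the mirror contributions, we obtain
$$\|D\|^2\le4\epsilon2^{-j}\|D\|+64\epsilon4^{-j}.$$
With $\epsilon=10^{-5}$, this implies $\|D\|<2^{-j}/32$. Since $D=g-\hat g$ on the sets in (18), the induction is complete.

Now (19) gives $n_b(0)\le n_b(\delta_j)\to0$, a contradiction. So every global minimizer has a reset. By Theorem 9(a), the only possible reset is $0$. Thus $\{\rho=1\}=(-1,0)\cup(0,1)$. For a kernel in $\mathcal M_1$, this set equals $\{P_r>0\}\cap\{Q_r>0\}$, which is an interval. Hence no global minimizer belongs to $\mathcal M_1$. ∎

## 5 Conclusion

The finite horizon $H_2$ MOR problem for continuous-time LTV systems always has a solution once resets are admitted. For smooth systems satisfying (8), local optimality implies invertibility of the Gramians and the projection formulas outside a closed countable set. For $C^1$ input and output matrices with $\operatorname{rank}CB\ge r$, the optimum has continuous coefficients and is a projection on the closed horizon. Polynomial systems can force a reset. Two questions are left open: whether the exceptional set of Theorem 8 can be infinite for $r\ge2$, and whether the whole sequence of Algorithm 1 always converges.

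## References

[1] L. Baratchart. Existence and generic properties of $L^2$ approximants for linear systems. *IMA Journal of Mathematical Control and Information*, 3:89–101, 1986.

[2] K. Das. *Finite Horizon Model Order Reduction of Linear Systems*. PhD thesis, IIT Guwahati, 2024.

[3] K. Das, S. Krishnaswamy, and S. Majhi. An iterative scheme for finite horizon model reduction of continuous-time linear time-varying systems. arXiv:2309.00921, 2023.

[4] P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.

[5] A. Falcó and W. Hackbusch. On minimal subspaces in tensor representations. *Foundations of Computational Mathematics*, 12:765–803, 2012.

[6] P. Goyal and M. Redmann. Time-limited $H_2$-optimal model order reduction. *Applied Mathematics and Computation*, 355:184–197, 2019.

[7] S. Holtz, T. Rohwedder, and R. Schneider. The alternating linear scheme for tensor optimization in the tensor train format. *SIAM Journal on Scientific Computing*, 34(2):A683–A713, 2012.

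[8] D. C. Hyland and D. S. Bernstein. The optimal projection equations for model reduction and the relationships among the methods of Wilson, Skelton, and Moore. *IEEE Transactions on Automatic Control*, 30(12):1201–1211, 1985.

[9] S. A. Melchior, P. Van Dooren, and K. A. Gallivan. Model reduction of linear time-varying systems over finite horizons. *Applied Numerical Mathematics*, 77:72–81, 2014.

[10] S. I. Pohozaev. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Mathematics Doklady*, 6:1408–1411, 1965.

[11] H. Sandberg and A. Rantzer. Balanced truncation of linear time-varying systems. *IEEE Transactions on Automatic Control*, 49(2):217–229, 2004.

[12] L. M. Silverman and H. E. Meadows. Controllability and observability in time-variable linear systems. *SIAM Journal on Control*, 5(1):64–73, 1967.

[13] K. Sinani and S. Gugercin. $\mathcal H_2(t_f)$ optimality conditions for a finite-time horizon. *Automatica*, 110:108604, 2019.

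[14] L. G. van Willigenburg and W. L. De Koning. Finite and infinite horizon fixed-order LQG compensation using the delta operator. In *Proceedings of the UKACC International Conference on Control*, Cambridge, 2000.
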